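# The Exact Range of the Joint Concordance Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint concordance index evaluates a competing risks model on the event type and the event time together. Ahuja and van der Schaar proved that it is not a function of the event-specific concordances and the accuracy, by giving two models that agree on these metrics and differ by $1/24$ in joint concordance. We determine how much these metrics do reveal. For any number of event types, concordances $\mathcal C_k$ and accuracy $\mathcal A$ confine the joint concordance between $\max\{0,\min_k\mathcal C_k+\mathcal A^2-1\}$ and $\min\{\max_k\mathcal C_k,\,2\mathcal A-\mathcal A^2\}$. When the metrics lie in $(0,1)$, every value strictly between these bounds occurs. We also find the exact range when the incidences of the event types are known. Models that predict the event of highest risk obey further constraints. For two event types we find their exact range under a condition that holds whenever the accuracy is at least $1/2$. As a consequence, a model that Pareto dominates another on the existing metrics can trail it in joint concordance by at most $3/4$, and this constant is optimal.

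## I. Introduction

### A. Motivation

Competing risks models are commonly assessed by a concordance index for each event type [2] and by the accuracy of the predicted event type. Ahuja and van der Schaar [1] introduced the joint concordance, which credits a model only when it both ranks a subject correctly and names that subject's event. Their Proposition 1 justifies the new metric: no function of the existing metrics equals it. This leaves two practical questions open.

1. **Reading a published evaluation.** If only the existing metrics are reported, which values of the joint concordance are possible?
2. **Selecting a model.** If one model is at least as good as another on every existing metric, how much worse can its joint concordance be?

### B. Contributions

We strengthen [1, Proposition 1] to a description of the attainable values. Proposition 1 gives the exact range on a given population, for any number of event types. Proposition 2 treats the harder case in which the predicted event must be the one with the highest predicted risk. That requirement couples the rankings for different event types. Proposition 3 gives the range when the population is unknown, and Proposition 4 answers the model selection question. Our statements concern the population values of the metrics, so they do not depend on the censoring mechanism or on the choice of estimator.

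Work on concordance since [1] includes efficient estimation [3], [4], partial identification under dependent censoring [5], and sharp bounds for the area under the ROC curve (AUC) from binned scores [6]. For binary outcomes, Cortes and Mohri [7] computed the mean and variance of the AUC at a fixed error rate. These works address different questions. We know of no earlier quantitative form of [1, Proposition 1].

## II. Existing Result for the Joint Concordance and Its Limitations

### A. Definition

A subject has covariates $X$, an event time $T$ and an event type $D\in\{1,\dots,K\}$, where $K\ge2$. Fix a horizon $t$. A *population* is a law of $(T,D)$. We assume that $T$ has no atoms in $[0,t]$ and that each *incidence* $p_k=\Pr(T\le t,D=k)$ is positive.

A model assigns to $X$ risk scores $R_1,\dots,R_K$ and a predicted type $Y$. In the notation of [1], $R_k=M(X,t,k)$ and $Y=M_c(X,t)$. The definition in [1] does not tie $Y$ to the scores, but the proof there takes $Y=\arg\max_kR_k$. We call a model of this kind a *max-risk model*, with ties going to the smallest index.

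Let $i,j$ be independent subjects. The ordered pair $(i,j)$ is *comparable* if $T_i\le t$ and either $T_i<T_j$ or $D_i\ne D_j$. Subject $i$ *beats* $j$ if, in addition, $R_{D_i}(i)>R_{D_i}(j)$. The metrics are

$$
\begin{aligned}
\mathcal C_k&=\Pr(i\text{ beats }j\mid (i,j)\text{ comparable},\ D_i=k),\\
\mathcal A&=\Pr(Y=D\mid T\le t),\\
\mathcal{JC}&=\Pr(i\text{ beats }j,\ Y_i=D_i\mid (i,j)\text{ comparable}).
\end{aligned}
$$

Write $\mathcal V=(\mathcal C_1,\dots,\mathcal C_K,\mathcal A)$. Values of the metrics are *attained* on a population if they result from some covariates, jointly distributed with $(T,D)$, and some model.

### B. Limitations of the existing result

The proof in [1] exhibits two max-risk models with $\mathcal V=(\frac12,\frac12,\frac12)$ and joint concordances $\frac13$ and $\frac38$. Both are independent of the outcome. The example leaves open whether $\mathcal V$ determines $\mathcal{JC}$ for informative models, and whether it always does so up to a small error.

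## III. Range of the Joint Concordance Index

### A. Naive solution

Suppose that all the concordances equal $\mathcal C$. The Fréchet bounds [8] for an intersection of two events suggest

$$\max\{0,\mathcal C+\mathcal A-1\}\le\mathcal{JC}\le\min\{\mathcal C,\mathcal A\}.$$

Both inequalities are false in general. Accuracy weights all events equally, whereas early events take part in more comparable pairs. The correction is expressed through the function

$$z(x)=x-x^2/2,\qquad 0\le x\le1 .$$

Put $Z_k=z(p_k)$, $N_k=\mathcal C_kZ_k$ and $E_k=Z_k-N_k$. These are the probabilities of a comparable, a concordant and a non-concordant comparable pair of type $k$. Let $p,Z,N,E$ be the sums over $k$ of $p_k,Z_k,N_k,E_k$, and put

$$a=\mathcal Ap,\qquad b=(1-\mathcal A)p .$$

A *split* is a choice of numbers $a_k,b_k\ge0$ with $a_k+b_k=p_k$ and $\sum_ka_k=a$. It distributes the correct and the wrong predictions over the event types. For a split, define

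$$L=\sum_k\big(N_k-z(b_k)\big)_+,\qquad U=\sum_k\min\{N_k,z(a_k)\}.$$

### B. Known incidences

**Proposition 1. Exact range for unrestricted models.** Fix a population and $\mathcal V\in[0,1]^{K+1}$. The values of $\mathcal{JC}$ attained together with $\mathcal V$ form the interval
$$\big[\min L/Z,\ \max U/Z\big],$$
where the extrema are taken over all splits.

The Appendix contains every proof.

Now let $K=2$, as in [1], and consider max-risk models. Take one subject with an event of each type by time $t$. If both are classified correctly, at least one of them beats the other. If both are misclassified, at most one does. This leads us to call a split *admissible* if

$$a_1a_2\le N\le Z-b_1b_2,$$

and to replace $L$ by

$$\Lambda=\max\big\{a_1a_2,\ N-z(b),\ N_1-z(b_1),\ N_2-z(b_2)\big\}.$$

**Proposition 2. Exact range for max-risk models.** Fix a population with $K=2$ and $\mathcal V\in[0,1]^3$.

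(i) A max-risk model attains $\mathcal V$ if and only if an admissible split exists.

(ii) In that case, every max-risk model attaining $\mathcal V$ satisfies
$$\mathcal{JC}\in\big[\min\Lambda/Z,\ \max U/Z\big],\tag{1}$$
where the extrema are taken over admissible splits. The upper endpoint is attained.

(iii) Every point of the interval (1) is attained together with $\mathcal V$ by a max-risk model, provided that
$$\mathcal A\ge\frac{\min\{p_1,p_2\}}{p}\qquad\text{or}\qquad E\ge p_1p_2.\tag{2}$$

(iv) Without (2), the lower endpoint of (1) need not be sharp.

The first alternative in (2) says that the model is at least as accurate as the rule that always names the rarer event. It holds whenever $\mathcal A\ge1/2$. Since $Z\ge3p_1p_2$, the second holds whenever the pooled concordance $N/Z$ is at most $2/3$. A split has one free parameter when $K=2$, so the endpoints of (1) are extrema of piecewise quadratic functions of one variable.

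### C. Relationship with the existing metrics alone

**Proposition 3. Joint concordance vs. existing metrics.** For every population and every model,
$$\max\Big\{0,\ \min_k\mathcal C_k+\mathcal A^2-1\Big\}\le\mathcal{JC}\le\min\Big\{\max_k\mathcal C_k,\ 2\mathcal A-\mathcal A^2\Big\}.\tag{3}$$
For every $\mathcal V\in(0,1)^{K+1}$, each number strictly between these bounds is attained together with $\mathcal V$ by a max-risk model on some population.

The two bounds differ at every $\mathcal V\in(0,1)^{K+1}$. Thus the failure found in [1] at one point occurs at every interior point, and (3) gives its exact size.

### D. Model selection

**Proposition 4. Largest reversal.** Let $M,M'$ be models on the same population with $\mathcal V(M)\ge\mathcal V(M')$ in every coordinate. Let $\mathcal A$ be the accuracy of $M$.

(i) We have
$$\mathcal{JC}(M')-\mathcal{JC}(M)\le\min\{1-\mathcal A^2,\ 2\mathcal A-\mathcal A^2\}\le\tfrac34 .$$
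For each $K\ge 2$ and $\mathcal A\in(0,1)$, the middle term is the supremum of the difference over populations and models. This remains true for max-risk models with $\mathcal V(M)=\mathcal V(M')$.

(ii) On a fixed population with $K=2$, and for $\mathcal A\ge1/2$, the largest such difference between max-risk models is exactly $z(b)/Z$.

## IV. Numerical Examples

Table I evaluates the ranges for two vectors from [1]. The first is the vector in the proof of their Proposition 1. The second is reported for the cause-specific Cox model in their synthetic experiment. We chose the incidences for illustration.

**Table I. Endpoints of the range of the joint concordance**

| $\mathcal V$ | Population unknown | $(p_1,p_2)$ | Unrestricted models | Max-risk models |
|---|---|---|---|---|
| $(\frac12,\frac12,\frac12)$ | $0,\ \frac12$ | $(\frac12,\frac12)$ | $0,\ \frac12$ | $\frac{\sqrt2-1}{6},\ \frac12$ |
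| $(0.75,0.60,0.78)$ | $0.208,\ 0.750$ | $(\frac38,\frac38)$ | $0.415,\ 0.675$ | $0.427,\ 0.675$ |

The equal split gives every endpoint in the last two columns except $(\sqrt2-1)/6$, which comes from $b_2=(2-\sqrt2)/4$. In the experiment of [1], the Cox model trails a model that it dominates by $0.04$. At its accuracy, Proposition 4 allows a loss of up to $0.392$ in general, and of up to $0.248$ at the incidences in the table.

## V. Conclusion

The existing metrics confine the joint concordance to an explicit interval, which can be wide even for good models. The interval is exact for unrestricted models on every population, and for max-risk models with two event types under (2). For max-risk models on a fixed population, we have not determined the range when (2) fails or when $K\ge3$. We also impose no calibration requirement on the scores, and such a requirement may narrow the range.

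## Appendix

### Preliminaries

We call probabilities *masses* and write $|S|$ for the mass of a set $S$ of subjects. A *type-$k$ case* is a subject with $T\le t$ and $D=k$. All other subjects are the *opponents* of type $k$, and they have mass $1-p_k$. A type-$k$ case is comparable with every opponent and with every later type-$k$ case. A set $S$ *wins* the mass of the pairs $(i,j)$ in which $i\in S$ and $i$ beats $j$. A comparable pair that is not won is *lost*.

Let $G_k$ and $W_k$ be the correctly and the wrongly classified type-$k$ cases. Their masses $a_k,b_k$ form a split. If $G_k$ wins $J_k$, then $J:=\sum_kJ_k=Z\cdot\mathcal{JC}$. When $K=2$ we write $k'=3-k$.

The function $z$ is increasing and concave, and
$$z(x+y)=z(x)+z(y)-xy,\qquad z(x+y)-z(x)\ge y(1-x-y).\tag{4}$$

Put $F_k(s)=\Pr(T\le s,D=k)$. A type-$k$ case is comparable with a mass $1-F_k(T)$ of subjects. On the type-$k$ cases, $F_k(T)$ is distributed as Lebesgue measure on $[0,p_k]$. This gives the following fact.

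**(F)** A set of type-$k$ cases of mass $m$ supplies the first member of comparable pairs of mass at most $\int_0^m(1-s)\,ds=z(m)$. Equality holds when the set consists of the earliest type-$k$ cases.

**Stacks.** Any joint law of scores, predicted type and outcome comes from a model, since we may take $X=(R_1,\dots,R_K,Y)$. Moreover, it suffices to specify the *order of arrival* of the type-$k$ cases by an atomless variable. A quantile transformation turns this variable into an event time with the required $F_k$, and preserves the order almost surely.

For $K=2$ we build max-risk models as follows. Divide the cases into finitely many *blocks*, each contained in one of $G_1,W_1,G_2,W_2$. A *stack* lists the blocks from top to bottom. Give the blocks disjoint bounded intervals in this order. Separate them by open intervals called *gaps*, and add one bounded gap at each end.

The score $R_k$ of a type-$k$ case is uniform on the interval of its block. To *place* an opponent in a gap is to draw its score $R_k$ uniformly from that gap. The max-risk rule gives the intended predictions if members of $G_{k'}$ are placed below their own blocks and members of $W_{k'}$ above their own blocks. We call such gaps *allowed*. Every gap is allowed for a subject with $T>t$.

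Given the stack, the arrivals and placements for type $k$ affect only pairs whose first member has type $k$. They can therefore be chosen separately for each $k$. All scores are atomless, so the constructions do not exploit ties. We write $\pi(S,S')$ for the mass of the pairs in $S\times S'$ whose first member lies in a higher block than the second.

**Lemma 1.** Fix a stack and a type $k$. Divide the type-$k$ blocks, from top to bottom, into three possibly empty tiers $H,P,Q$, with $|H|=y$ and $|P|=m$. Suppose that $H$ lies above $W_{k'}$ and that $Q$ lies below $G_{k'}$. Put
$$u=\pi(P,G_{k'}),\qquad v=\pi(W_{k'},P),\qquad v'=\pi(W_{k'},Q).$$
Then
$$z(y)+u\ \le\ z(y+m)-v\ \le\ Z_k-v-v'.\tag{5}$$
For every $n$ between the outer terms of (5), there are arrivals and allowed placements such that the type-$k$ cases win $n$, the tier $H$ wins $z(y)$, and $H\cup P$ wins $\min\{n,\,z(y+m)-v\}$.

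*Proof.* We have $u+v\le m(1-p_k)$ and $v'\le|Q|(1-p_k)$, so (5) follows from (4).

Let $g^+$ be the gap directly below the lowest block of $H$, or the top gap if there is no such block. Let $g^0$ be the gap directly above the highest block of $Q$, or the bottom gap if there is no such block. Give each opponent three positions:

- *high*, its highest allowed gap not above $g^+$;
- *middle*, its lowest allowed gap not below $g^0$;
- *low*, its lowest allowed gap.

By the assumptions on $H$ and $Q$, these positions exist, all three lie below $H$, and the first two lie above $Q$.

Independently of the scores, select a fraction $\theta$ of $P$ and a fraction $\eta$ of $Q$. Call the selected parts $P',Q'$ and the remaining parts $P'',Q''$. Let the cases arrive in the order
$$H,\ P',\ Q',\ Q'',\ P''.$$
The first three parts arrive in decreasing order of score and the last two in increasing order. Then $H$ wins all its comparable pairs, which have mass $z(y)$.

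First take $\eta=0$. Place each opponent in its middle position with probability $\theta$, and in its high position otherwise. For a member of $Q$, every opponent and every later case has a higher score, so $Q$ wins nothing. At $\theta=0$, the tier $P$ wins exactly $u$. At $\theta=1$, it loses only its pairs with members of $W_{k'}$ from higher blocks. Hence the total won moves continuously from $z(y)+u$ to $z(y+m)-v$.

Next take $\theta=1$. Place each opponent in its low position with probability $\eta$, and in its middle position otherwise. Now $H\cup P$ wins $z(y+m)-v$ for every $\eta$. At $\eta=1$, the tier $Q$ loses exactly $v'$. Hence the total moves continuously from $z(y+m)-v$ to $Z_k-v-v'$. The intermediate value theorem completes the proof. ∎

For unrestricted models and any $K$, we give each type a stack consisting of its own blocks and allow every gap. The same proof gives Lemma 1 with $u=v=v'=0$.

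We also use an elementary fact. If nonempty intervals have endpoints that depend continuously on a parameter in a connected set, and are all closed or all open, then their union is an interval.

### Proof of Proposition 1

By (F), $J_k\le z(a_k)$ and $N_k-J_k\le z(b_k)$. Also $0\le J_k\le N_k$. Therefore
$$\big(N_k-z(b_k)\big)_+\le J_k\le\min\{N_k,z(a_k)\}.\tag{6}$$

Conversely, fix a split and a type $k$. Apply Lemma 1 with $H\subseteq W_k$ of mass $y$, $P=G_k$ and $Q=W_k\setminus H$. Whenever $z(y)\le N_k$, we obtain
$$J_k=\min\{N_k,z(y+a_k)\}-z(y).$$
At $y=0$ this is the upper bound in (6). Increase $y$ until $y=b_k$ or $z(y)=N_k$. At that point it is the lower bound in (6).

Thus every value in (6) occurs, separately for each $k$, and $J$ fills $[L,U]$. The set of splits is compact and convex, so the union of these intervals is $[\min L,\max U]$. ∎

### Proof of Proposition 2

**Step 1: necessity.** If $Y_i=1$ and $Y_j=2$, then
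$$\big(R_1(i)-R_1(j)\big)+\big(R_2(j)-R_2(i)\big)>0 .$$
For $i\in G_1$ and $j\in G_2$, it follows that at least one beats the other. Hence $J\ge a_1a_2$.

For $i\in W_2$ and $j\in W_1$, it follows that they cannot both beat each other. So comparable pairs of mass at least $b_1b_2$, all with a misclassified first member, are lost. This gives $E\ge b_1b_2$. By (F) and (4), it also gives
$$N-J\le z(b_1)+z(b_2)-b_1b_2=z(b).$$

Together with (6), we have shown that the split of any max-risk model satisfies

- (a) $J\ge N-z(b)$;
- (b) $J\ge N_k-z(b_k)$ for $k=1,2$;
- (c) $J\ge a_1a_2$;
- (d) $J\le U$;
- (e) $E\ge b_1b_2$.

Since $U\le N$, these conditions say exactly that the split is admissible and $\Lambda\le J\le U$.

**Step 2: four constructions.** We show that a number $J$ is attained together with $\mathcal V$, at a given split, in each of four situations. Each has a mirror image with the types exchanged. Primes denote a division of a group into two blocks. Tiers that are not mentioned are empty.

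*Construction 1: the split is admissible and $J=U$.* Use the stack
$$G_1',\ G_2,\ G_1'',\ W_1',\ W_2,\ W_1'',$$
with $P=G_k$ and $Q=W_k$ for each type. Then $v=0$ for both types.

The values of $u$ are $u_1=a_2|G_1'|$ and $u_2=a_2|G_1''|$. They can be any nonnegative numbers with sum $a_1a_2\le N$, so we can arrange that $u_k\le N_k$. Likewise, the values of $v'$ are $v_1'=b_2|W_1''|$ and $v_2'=b_2|W_1'|$. Their sum is $b_1b_2\le E$, so we can arrange that $v_k'\le E_k$. Lemma 1 with $n=N_k$ gives $J_k=\min\{N_k,z(a_k)\}$.

Step 1 and Construction 1 prove (i) and (ii). They also show that $\Lambda\le U$ at every admissible split.

*Construction 2: (a) and (c) hold, and $J=N_1-z(b_1)$.* Use the stack
$$W_1,\ G_1,\ W_2,\ G_2 .$$
For type 1 take $H=W_1$ and $P=G_1$, so that $u=a_1a_2$ and $v=v'=0$. By (c), $N_1\ge z(b_1)+u$. Lemma 1 gives $J_1=N_1-z(b_1)=J$.

For type 2 take $P=W_2$ and $Q=G_2$, so that $u=0$ and $v=b_1b_2$. By (a),
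$$N_2\le z(b)-z(b_1)=z(b_2)-v .$$
Lemma 1 therefore lets $W_2$ win all of $N_2$, and $J_2=0$.

*Construction 3: (a)–(d) hold and $b_2=0$.* If $N_2\ge a_1a_2$, use the stack
$$G_2,\ W_1',\ G_1,\ W_1''.$$
Otherwise use
$$W_1',\ G_1',\ G_2,\ G_1'',\ W_1'',\qquad\text{with } a_2|G_1''|=N_2 .$$

For type 2 take $P=G_2$. In the first stack, the range (5) is $[a_1a_2,Z_2]$. In the second, its lower end is $N_2$. In both cases we can achieve $J_2=N_2$.

For type 1 take $H=W_1'$ of mass $y$, $P=G_1$ and $Q=W_1''$. Then $u=(a_1a_2-N_2)_+$ and $v=v'=0$. By (a) and (d), there is $y_0\in[0,b]$ with $z(y_0)=N-J$. For $y\le y_0$, conditions (b) and (c) give
$$N_1-z(y)\ge J-N_2\ge u .$$
So Lemma 1 applies and yields
$$J_1=\min\{N_1,z(y+a_1)\}-z(y).$$
At $y=0$ this equals $U-N_2\ge J-N_2$. At $y=y_0$ it is at most $J-N_2$. Some $y$ therefore gives $J_1+J_2=J$.

*Construction 4: (a)–(d) hold, $a_2=0$ and $E\ge p_1p_2$.* Let $w$ be the least number in $[0,p_2]$ with $b_1(p_2-w)\le E_2$. Equality holds here if $w>0$. Use the stack
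$$G_1',\ W_2',\ W_1,\ G_1'',\ W_2'',\qquad |G_1'|=y,\quad|W_2'|=w .$$

For type 2 take $P=W_2$, so that $u=w(a_1-y)$ and $v=b_1(p_2-w)$. If $w=0$, then $u=0\le N_2\le Z_2-v$. If $w>0$, then $N_2$ is the upper end of (5). So $N_2$ is achieved, and $J_2=0$.

For type 1 take $H=G_1'$, $P=W_1$ and $Q=G_1''$. Then $u=0$, $v=b_1w$ and $v+v'\le p_1w$. We have $E_1\ge p_1w$. This is trivial if $w=0$, and otherwise
$$E_1\ge p_1p_2-E_2=p_1p_2-b_1(p_2-w)\ge p_1w .$$
Since $0\le J\le U=\min\{N_1,z(a_1)\}$, there is $y_0\in[0,a_1]$ with $z(y_0)=J$, and Lemma 1 applies for every $y\le y_0$. It yields
$$J_1=z(y)+\big(N_1-z(y+b_1)+b_1w\big)_+ .$$
At $y=y_0$ this is at least $J$. At $y=0$, the expression in parentheses is $N_1-z(b_1)$ if $w=0$. If $w>0$, then $b_1w=b_1b_2-z(b_2)+N_2$, and the expression is $N-z(b)$. By (a) and (b), $J_1\le J$ at $y=0$ in both cases. Some $y$ therefore gives $J_1=J$.

**Step 3: moving the split.** Assume (2), and suppose that $J$ satisfies (a)–(e) at some split. We show that $J$ is attained, possibly at another split. Parametrize the splits by $x=b_1$, and let $x_0$ be the given one. Condition (a) does not depend on $x$.

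*Case $E\ge p_1p_2$.* Condition (e) holds at every split. The product $a_1a_2$ is concave in $x$, so it is nonincreasing as $x$ moves away from $x_0$ in at least one direction. Move in that direction until (d) becomes an equality, or one inequality in (b) becomes an equality, or the range of splits ends. Conditions (a)–(e) still hold at that point. In the first two cases, Construction 1 or 2 applies. In the third, some $b_k$ or $a_k$ is zero, and Construction 3 or 4 applies.

*Case $E<p_1p_2$.* Label the types so that $p_1\ge p_2$. By (2), $b\le p_1$, so every $x\in[x_0,b]$ is a split. Since $Z=z(p)+p_1p_2$, every split satisfies
$$N-z(b)>z(p)-z(b)=a(1-b-a/2)\ge a^2/2\ge a_1a_2 .\tag{7}$$
Thus (c) follows from (a) at every split.

Suppose that $J\le N_2$. As $x$ runs from $x_0$ to $b$, the quantity $N_2-z(b_2)$ runs from at most $J$ to $N_2$. It equals $J$ somewhere, and the mirror image of Construction 2 applies there.

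Suppose instead that $J>N_2$. Then (b) holds at $x=b$. If (d) also holds there, Construction 3 applies. Otherwise, $U=J$ at some $x_1\in[x_0,b)$. We claim that (e) holds at $x_1$, so that Construction 1 applies.

If (e) failed at $x_1$, then at that split we would have, for both $k$,
$$E_k<b_1b_2\le b_k(1-p_k)\le Z_k-z(a_k).$$
Hence $N_k>z(a_k)$ and $J=U=z(a)+a_1a_2$ at $x_1$. At $x_0$ we have $J\le U\le z(a)+a_1a_2$. So $a_1a_2$ is no larger at $x_1$ than at $x_0$. The difference
$$b_1b_2-a_1a_2=p_1p_2-p_1a_2-p_2a_1$$
is affine in $x$ with slope $p_2-p_1\le0$. Therefore $b_1b_2$ is also no larger at $x_1$ than at $x_0$, where it is at most $E$. This contradiction proves the claim.

**Step 4: the attained values form an interval.** By Steps 1 and 3, under (2) the attained values of $J$ are the union of the nonempty intervals $[\Lambda,U]$ over the admissible splits.

The inadmissible splits are those with $a_1a_2>N$ or $b_1b_2>E$. Each condition defines a relatively open interval of values of $x$. The second interval is empty if $E\ge p_1p_2$, and by (7) the first is empty otherwise. So the admissible splits form at most two closed intervals. If they form one, we are done. If they form two, consider the two facing endpoints. There are two possibilities.

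- We have $a_1a_2=N$ at both. Then $[\Lambda,U]=\{N\}$ at both.
- We have $b_1b_2=E<p_1p_2$ at both. Then $N_k\ge z(b_k)-b_1b_2=z(b)-z(b_{k'})$ for each $k$. With (7), this gives $\Lambda=N-z(b)$ at both.

In either case the two families of intervals share a point, so their union is an interval. This proves (iii).

**Step 5: condition (2) cannot be removed.** The obstruction is that pairwise comparisons must come from a single ordering, as in the problem of Steinhaus and Trybuła [9].

Take $p_1=p_2=\frac12$ and $\mathcal V=(\frac56,\frac56,\frac14)$. Then $E_1=E_2=\frac1{16}$. The only admissible splits are $(b_1,b_2)=(\frac14,\frac12)$ and its mirror image, and both have $\Lambda=\frac5{32}$. We treat the first, as the other is symmetric.

Since $E=b_1b_2$, Step 1 shows that almost all lost pairs lie between $W_1$ and $W_2$. Since $E_2=\frac1{16}$, the group $W_2$ wins $\frac18-\frac1{16}=\frac1{16}$ against $W_1$. Let $S$ consist of the members of $W_1$ that are beaten by a positive mass of $W_2$. Then $|S|\ge\frac18$.

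For almost all $i\in S$ and $g\in G_1$, some $j\in W_2$ beats $i$ and is beaten by $g$. Hence
$$R_1(i)\le R_2(i)<R_2(j)\le R_1(j)<R_1(g).$$
The pair $(i,g)$ is not lost, so $g$ arrives before $i$ and beats $i$. The group $G_1$ also wins all its pairs with opponents and all comparable pairs within $G_1$. Consequently
$$J\ge a_1(1-p_1)+\tfrac12a_1^2+a_1|S|\ge\tfrac6{32}>\tfrac5{32}.$$
This proves (iv). ∎

### Proof of Proposition 3

**The bounds.** For $0\le x\le r\le1$ and $\alpha\in[0,1]$, we claim that
$$\alpha x-x^2/2\le\alpha r-(2\alpha-\alpha^2)r^2/2 .$$
If $r\le\alpha$, the left side is at most $\alpha r-r^2/2$, which suffices. If $r\ge\alpha$, the left side is at most $\alpha^2/2$. The right side is concave in $r$ and is at least $\alpha^2/2$ at both $r=\alpha$ and $r=1$. This proves the claim, which rearranges to
$$z(x)\le(2\alpha-\alpha^2)z(r)+(1-\alpha)(x-\alpha r).$$

Sum this over $k$ with $(x,r,\alpha)=(a_k,p_k,\mathcal A)$, and again with $(b_k,p_k,1-\mathcal A)$. The linear terms cancel, and (F) gives
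$$J\le(2\mathcal A-\mathcal A^2)Z,\qquad N-J\le(1-\mathcal A^2)Z.\tag{8}$$
Since $0\le J\le N$ and $N/Z$ is a weighted mean of the $\mathcal C_k$, we obtain (3).

**Attainment for $K=2$.** Let $\kappa>0$ be the least distance from a coordinate of $\mathcal V$ to $\{0,1\}$. Consider the connected set
$$\Omega=\{(p_1,p_2):\ p_1,p_2>0,\ \ p_1+p_2<1,\ \ \min\{p_1,p_2\}<\kappa/2\}.$$
Since $Z\ge p/2$, on $\Omega$ we have $p_1p_2<\kappa Z\le\min\{N,E\}$. So every split is admissible and (2) holds.

Take the proportional split $a_k=\mathcal Ap_k$. By (4), $\Lambda\le L+p_1p_2$. By concavity, $z(a_k)\ge\mathcal AZ_k$ and $z(b_k)\ge(1-\mathcal A)Z_k$. Hence
$$U-L=\sum_k\min\{N_k,\ z(a_k),\ z(b_k),\ z(a_k)+z(b_k)-N_k\}\ge\kappa Z .$$
Thus $\Lambda<U$ on $\Omega$. The union over $\Omega$ of the open intervals $(\Lambda/Z,U/Z)$ is an interval, and all its points are attained by Proposition 2. As $p_k\to1$ and $p_{k'}\to0$,
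$$\Lambda/Z\to\max\{0,\mathcal C_k+\mathcal A^2-1\},\qquad U/Z\to\min\{\mathcal C_k,2\mathcal A-\mathcal A^2\}.\tag{9}$$
So every $c$ strictly between the bounds in (3) satisfies $\Lambda<cZ<U$ at some point of $\Omega$.

**Attainment for $K>2$.** Number the types so that $\mathcal C_1$ and $\mathcal C_2$ are the smallest and the largest concordance. Given $c$, choose $(p_1,p_2)\in\Omega$ as above. Give each further type a small incidence $\delta$, with $(K-2)\delta<1-p_1-p_2$. When constructing $R_1$ and $R_2$, treat the cases of these types as subjects with $T>t$.

For $k\ge3$, define $y_k\le\delta$ by $z(y_k)=\mathcal C_kz(\delta)$, and assign $R_k$ as follows.

- The earliest type-$k$ cases, of mass $y_k$, get scores above the range of $R_1$ and $R_2$, decreasing in time.
- The opponents of type $k$ get scores in an interval below that range.
- The remaining type-$k$ cases get still lower scores, increasing in time.

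The earliest cases are classified correctly and win all their comparable pairs. The remaining cases are misclassified and win nothing. So the concordance of type $k$ is $\mathcal C_k$. The predictions for cases of types 1 and 2 are unchanged.

To reach accuracy $\mathcal A$ and joint concordance $c$ overall, types 1 and 2 must supply a correctly classified mass $\mathcal A(p_1+p_2)+O(\delta)$ and a jointly concordant mass $c(Z_1+Z_2)+O(\delta)$. The strict inequalities $\Lambda<J<U$ for the proportional split of these two types persist for small $\delta$. Proposition 2 then supplies both masses exactly. ∎

### Proof of Proposition 4

Primes refer to $M'$. By (8),
$$J'\le N'\le N\le J+(1-\mathcal A^2)Z,$$
$$J'\le(2\mathcal A'-\mathcal A'^2)Z\le(2\mathcal A-\mathcal A^2)Z .$$
These give the first inequality in (i). Its right side, which we call $\gamma$, is largest at $\mathcal A=\frac12$, where it equals $\frac34$.

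For sharpness, set every $\mathcal C_k$ equal to $\gamma$. By (9), a single population with $(p_1,p_2)$ close to $(1,0)$ carries max-risk models with this $\mathcal V$ whose joint concordances are as close as we wish to $0$ and to $\gamma$. For $K>2$, choose one $\delta$ that is small enough for both models. The two models can be given a common covariate vector by drawing their covariates independently given $(T,D)$ and concatenating them.

For (ii), condition (a) gives $J'-J\le N-J\le z(b)$. To attain this bound, take the proportional split and set $N_k=z(a_k)$. Since $\mathcal A\ge\frac12$, we have $a_k\ge b_k$, and so
$$N=z(a)+a_1a_2\ge z(b)+a_1a_2,\qquad N_k\ge z(b_k)\ge z(b)-z(b_{k'}).$$
Also $E\ge b_1(1-p_1)\ge b_1b_2$ by (4). The split is therefore admissible, with $U=N$ and $\Lambda=N-z(b)$. Condition (2) holds, so Proposition 2 shows that both values are attained. ∎
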